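# How many duplicates are needed to reduce the largest variance in a partially replicated block design?

Claude

*Autonomous unpublished manuscript*

*Abstract*: Consider a design in $b$ blocks in which $u$ treatments have two plots each and all others have one. With $u=b-1$, the least value that allows connectedness, and with blocks large enough, the maximum variance of a pairwise treatment contrast can be made $6\sigma^2$. We ask how far $u$ must be raised before any design does better. For large $b$, the answer is $21b/16$. This is exact when $16$ divides $b$, and correct to within five otherwise. At the threshold, every $MV$-optimal design arises by subdividing a 7-regular graph. We also obtain a lower bound on the $MV$-criterion, find all ratios $u/b$ from the threshold onwards at which it is asymptotically attained, and show that at all of these, with one possible exception, the last duplicate lowers the optimum by an amount that does not vanish as $b$ grows.

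## 1. Introduction

In a partially replicated variety trial, a few treatments are duplicated and the rest appear once (Cullis et al., 2006). Bailey and Mukerjee (2026) studied block designs of this kind, with $u$ duplicates in $b$ blocks, under the $A$- and $MV$-criteria. For the latter, which is the largest variance of an estimated pairwise contrast in units of the plot variance, they obtained the lower bound $2+2(b-1)/u$ under a mild condition on the block size. This bound falls smoothly with $u$, and suggests that each further duplicate buys a little precision. We ask whether that is so.

It is not. The dual of a queen-bee design has $u=b-1$ and $MV$-value 6. We prove that, for large $b$, no design with $u<21b/16$ improves on this, whatever the block size, whereas at $u=21b/16$ the optimum drops to about $5.962$. Thus about $5b/16$ extra duplicates achieve nothing under this criterion, and the next one produces a gain of fixed size. There are infinitely many further jumps of this kind.

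The problem concerns effective resistances in a graph; see Bailey and Cameron (2013), who discuss optimal designs with a minimal or nearly minimal number of plots. In that language, our main result says that every connected graph with $b$ vertices and fewer than $21b/16$ edges, where $b$ is large, has two vertices at resistance at least 2, and that this is sharp.

The closest earlier work is that of Johnson and Walters (2022) on the *average* resistance. The average starts to fall as soon as edges are added to a star, so it has no such threshold. When each block contains a singly replicated treatment and $u/b\to\rho$, their lower bound yields $2+4/(2\rho-1)$ for the $MV$-criterion, which is $4.46$ at $\rho=21/16$. Chan et al. (2019) proposed minimizing the maximum resistance as an algorithmic problem. We know of no earlier determination of the threshold or the jumps.

Section 2 gives the setup, and Section 3 replaces resistances by a system of local equations. The lower bound and designs attaining it appear in Section 4. The threshold is established in Section 5 and the further jumps in Section 6. Section 7 lists some open issues. Two proofs are completed in the appendices.

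## 2. Setup, notation and a proposition

Let $D_0(u,b,k)$ be the class of connected designs with $b\ge3$ blocks of size $k\ge3$, in which $u$ treatments are replicated twice and $w=bk-2u>0$ once. Binarity is not assumed. The model is additive, with fixed effects and uncorrelated errors of variance $\sigma^2=1$. Write $MV(d_0)$ for the largest variance of the best linear unbiased estimator (BLUE) of a pairwise treatment contrast in $d_0$, and $MV^*(u,b,k)$ for its minimum over the class.

Represent $d_0$ by a connected multigraph $\Gamma$ whose vertices are the blocks. Each duplicate is an edge joining the blocks that contain it, so $u\ge b-1$. The degree $k_i$ of vertex $i$, with loops counted twice, is at most $k$. A *leaf* is a vertex of degree one. The blocks containing singly replicated treatments form the set $G=\{i:k_i<k\}$, and $|G|\ge w/k$.

Let $L$ be the Laplacian of $\Gamma$, with Moore-Penrose inverse $L^+$, and let $e_i$ be the $i$th unit vector. For a vector $z$ with zero sum, put

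$$\|z\|^2=z^TL^+z=\max_x\,(2x^Tz-x^TLx). \tag{1}$$

The resistance between $i$ and $j$ is $R_{ij}=\|e_i-e_j\|^2$.

**Proposition 1**. (a) *$MV(d_0)\le2+2\max_{i,j}R_{ij}$, and $MV(d_0)\ge2+2R_{ij}$ for all distinct $i,j\in G$.*

(b) *If $MV(d_0)<6$, then $\Gamma$ has at most one leaf.*

(c) *If $k\ge b-1$ and $b-1\le u\le3(b-1)/2$, then $MV^*(u,b,k)\le6$.*

*Proof*. (a) Take two treatments with replications $r,r'$, and let $p,p'$ be the averages of the $e_i$ over their respective plots. The BLUE of their difference is the difference of their means, minus the BLUE of the block contrast $p-p'$. The latter depends only on the $u$ differences within duplicates. These have variance 2 and are uncorrelated with each other and with the treatment means. Hence the variance is $1/r+1/r'+2\|p-p'\|^2$; compare Proposition 1 of Bailey and Mukerjee (2026). The lower bound is now immediate. The upper bound follows by convexity, as $p-p'$ is an average of vectors $e_i-e_j$.

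(b) Two leaves $i,j$ lie in $G$, and $x=e_i-e_j$ in (1) gives $R_{ij}\ge2$.

(c) Apply (a) to a star with a matching added among its leaves. □

We shall use the decreasing function

$$\psi(\rho)=\frac1\rho+\frac1{\rho-1},\qquad\rho>1.$$

Note that $\psi(\rho)=1/q-q$ when $q=1-1/\rho$. Also, let $f(a)=a(1-a)$.

## 3. Local equations for the resistances

We first find a small set of vertices whose centre is close to the rest of $G$. Passing to a rooted problem is an idea of Johnson and Walters (2022), who use random roots to control an average. To control a maximum we use an extremal choice, in the spirit of the core-sets of Bădoiu and Clarkson (2008).

**Lemma 1**. *Let $2\le s\le|G|$. Choose an $s$-subset $S$ of $G$ maximizing the average $\bar R$ of the resistances between its distinct members, and let $\mu=s^{-1}\sum_{j\in S}e_j$. Then, for every vertex $i$,*

$$\|e_i-\mu\|^2=\frac1s\sum_{j\in S}R_{ij}-\frac{s-1}{2s}\bar R. \tag{2}$$

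*If $i\in G\setminus S$, this is at most $(s+1)\bar R/(2s)$.*

*Proof*. Equation (2) is the usual decomposition of a sum of squares about a mean. For $i\in G\setminus S$ and $l\in S$, maximality gives $\sum_{j\in S\setminus\{l\}}R_{ij}\le\sum_{j\in S}R_{lj}$. Summing over $l$ yields $\sum_{j\in S}R_{ij}\le s\bar R$. □

Let $\phi(y)=(\sqrt{1+4y}-1)/2$, so that $\phi(y)+\phi(y)^2=y$. Give each vertex $i$ a *value* $g_i\ge0$. For an edge $ij$, put $h=\phi(g_ig_j)$. Its two ends have *shares* $a=g_i-h$ and $a'=g_j-h$, and the edge has *gap* $q=1-a-a'$. From $h+h^2=(h+a)(h+a')$ we get $hq=aa'$, and hence

$$g_iq=f(a),\qquad g_i-g_j=a-a',\qquad q=\sqrt{1+4g_ig_j}-g_i-g_j. \tag{3}$$

Let $Z$ be a set of vertices containing every leaf, and let $\epsilon\ge0$. Call $g$ a *$(Z,\epsilon)$-profile* if it vanishes on $Z$ and the shares at each $i\notin Z$ sum to $1-\epsilon g_i$. Values outside $Z$ are then positive. When $\epsilon=0$, summing all shares gives

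$$\sum_{\text{edges}}q=u-b+|Z|. \tag{4}$$

These equations are the variance equations of Gaussian belief propagation, and the next lemma rests on the known fact that they underestimate variances in models of this sign pattern (Malioutov et al., 2006; see also Cseke and Heskes, 2011). We include a proof.

**Lemma 2**. *Let $\mu$ be a probability vector on the vertices.*

(a) *If $Z$ contains every leaf and the support of $\mu$, there is a $(Z,0)$-profile with $g_i\le\|e_i-\mu\|^2$ for all $i$.*

(b) *If there is no leaf and $\epsilon>0$, there is an $(\emptyset,\epsilon)$-profile with $g_i\le\|e_i-\mu\|^2+\mu^T\mu/\epsilon$ for all $i$.*

*Proof*. Take $\epsilon=0$ in (a) and $Z=\emptyset$ in (b). Let $K$ be $L+\epsilon I$ with the rows and columns of $Z$ deleted, and let $V$ be $K^{-1}$, extended by zeros. Then $V_{ii}$ is the maximum of $2x_i-x^TLx-\epsilon x^Tx$ over vectors $x$ vanishing on $Z$. Writing $x_i=x^T(e_i-\mu)+x^T\mu$ and using (1), we see that $V_{ii}$ obeys the stated bounds.

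The matrix $K$ is positive definite with nonpositive off-diagonal entries, so its principal submatrices have nonnegative inverses. For distinct adjacent $i,j\notin Z$, the Schur complement of $K$ on $\{i,j\}$ therefore has off-diagonal entry at most $-1$. That entry is $-V_{ij}/(V_{ii}V_{jj}-V_{ij}^2)$. Thus $V_{ij}\ge\phi(V_{ii}V_{jj})$. This inequality also holds for loops and for edges meeting $Z$.

Consider the increasing map that replaces each $g_i$, $i\notin Z$, by

$$\Big\{1+\sum\phi(g_ig_j)\Big\}\Big/(k_i+\epsilon),$$

the sum being over the edge ends at $i$, with $j$ the opposite vertex. Since $(k_i+\epsilon)V_{ii}=1+\sum V_{ij}$, its iterates starting from the diagonal of $V$ decrease. Their limit is the required profile. □

**Lemma 3**. *Let $g$ be a $(Z,\epsilon)$-profile with largest value $t$.*

(a) *All gaps are positive, and all shares outside $Z$ lie in $(0,1)$.*

(b) *Every gap satisfies $1/q-q\le4t$.*

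(c) *If $t$ is attained outside $G$, then $4t\le\psi(k/2)\le8/3$.*

*Proof*. (a) Suppose $g_j\ge g_i+1$ on some edge. Its share at $j$ is then at least 1, so another end at $j$ has share at most 0. That end leads to a vertex of value at least $g_j+1$, and the ascent continues for ever, which is absurd. So adjacent values differ by less than 1, which makes every share outside $Z$ positive. The rest follows from (3), since at each vertex outside $Z$ there are at least two shares, with sum at most 1.

(b) Let $q$ be the smallest gap; we may assume $q<1$. Among vertices incident with an edge of gap $q$, choose $i$ of largest value. By (3), every such edge at $i$ has share $a\ge(1-q)/2$ there. If $a>1/2$, another end at $i$ has share at most $1-a$, so by (3) its gap is also $q$. Hence we may assume $a\le1/2$. Then $t\ge f(a)/q\ge(1-q^2)/(4q)$.

(c) At a vertex of degree $k$ and value $t$, some share satisfies $a\le1/k$. Its opposite share has $a'\le a$. So $t=f(a)/q\le f(1/k)/(1-2/k)=\psi(k/2)/4$. □

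## 4. Lower bound on the *MV*-criterion and designs attaining it

**Theorem 1**. *Let $s\ge2$ be an integer with $w>(s+1)k$. Then every $d_0$ in $D_0(u,b,k)$ satisfies*

$$MV(d_0)\ge\min\Big\{6,\ 2+\frac{s}{s+1}\,\psi\Big(\frac{u}{b-s-1}\Big)\Big\}.$$

*Proof*. Put $\rho=u/(b-s-1)$. The hypothesis gives $1<\rho<k/2$ and $|G|>s$. Suppose $MV(d_0)<6$. Let $Z$ consist of the set $S$ of Lemma 1 and the leaf, if any, and take the profile of Lemma 2(a).

By (4), some gap is at most $1-1/\rho$. So the largest value $t$ satisfies $4t\ge\psi(\rho)>\psi(k/2)$. By Lemma 3(c), it is attained in $G\setminus Z$. Lemma 1 now gives

$$2\bar R\ge\frac{s}{s+1}\,\psi\Big(\frac{u}{b-s-1}\Big), \tag{5}$$

and Proposition 1(a) completes the proof. □

**Example 1**. Let $b=100$ and $k\ge99$. Theorem 1 with $s=4$ and Proposition 1(c) show that $MV^*=6$ for $99\le u\le117$. At $u=117$, the bound $2+2(b-1)/u$ is $3.69$. □

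Let $H$ be a connected $m$-regular graph on $n$ vertices, and let $H^{(\ell)}$ be obtained by replacing each edge by a path of $\ell$ edges. We use two families:

(i) $\ell=1$ and $m\ge3$, so that $b=n$ and $u/b=m/2$;

(ii) $\ell=3$ and $m\ge7$, so that $b=(m+1)n$ and $u/b=3m/(2m+2)$.

Let $\mathcal P$ be the set of these ratios. Its least member is $21/16$.

**Theorem 2**. *Fix $(\ell,m)$ as in* (i) *or* (ii)*, with ratio $\rho$, and let $k\ge m$ and $k>2\rho$. As $n\to\infty$ with $mn$ even,*

$$MV^*(\rho b,b,k)\to2+\psi(\rho).$$

*Proof*. Since $\psi(\rho)\le416/105<4$, Theorem 1 with $s=\lfloor\sqrt b\rfloor$ gives the lower bound.

A uniformly random $m$-regular graph has girth above any fixed number with probability bounded away from zero (Bollobás, 1980). With probability tending to one, its nontrivial adjacency eigenvalues have modulus at most $2\sqrt{m-1}+o(1)$ (Friedman, 2008). So we can choose $H$ with girth tending to infinity and with these moduli bounded away from $m$.

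If $P$ is the transition matrix of $H$ and $J$ is the matrix of ones, then $L_H^+=m^{-1}\sum_{r\ge0}(P^r-J/n)$, with uniformly geometric convergence. Compare the initial terms with those for the $m$-regular tree. Uniformly, the diagonal entries of $L_H^+$ tend to $(m-1)/\{m(m-2)\}$, the entries for adjacent vertices tend to $1/\{m(m-2)\}$, and all entries are at least $-o(1)$.

To the vertex of $H^{(\ell)}$ at fraction $\theta$ along the edge $ij$ of $H$, attach $p=(1-\theta)e_i+\theta e_j$. Eliminating the interior vertices of the paths shows that two vertices not interior to the same path are at resistance

$$\ell\{f(\theta)+f(\theta')+(p-p')^TL_H^+(p-p')\}. \tag{6}$$

The cross term $-2p^TL_H^+p'$ is at most $o(1)$, while

$$\ell\{f(\theta)+p^TL_H^+p\}\to\ell\Big\{\frac{m-1}{m(m-2)}+\frac{m-2}{m}f(\theta)\Big\}.$$

The largest of these limits is $\psi(\rho)/4$, at $\theta=0$ in (i) and $\theta=1/3$ in (ii). Two interior vertices of one path in (ii) are at resistance at most $1<\psi(\rho)/2$. Now apply Proposition 1(a) to the design with $\Gamma=H^{(\ell)}$. □

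For family (i), the corresponding calculation of the average resistance appears in Johnson and Walters (2022). Table 1 compares the limits with the earlier bound.

Table 1. *Limiting optimal values of the MV-criterion*

| $\rho$ | 21/16 | 4/3 | 27/20 | 3/2 | 2 | 5/2 | 3 |
|---|---|---|---|---|---|---|---|
| $(\ell,m)$ | (3, 7) | (3, 8) | (3, 9) | (1, 3) | (1, 4) | (1, 5) | (1, 6) |
| Earlier bound $2+2/\rho$ | 3.524 | 3.500 | 3.481 | 3.333 | 3.000 | 2.800 | 2.667 |
| Optimum $2+\psi(\rho)$ | 5.962 | 5.750 | 5.598 | 4.667 | 3.500 | 3.067 | 2.833 |

**Example 2**. The Hoffman-Singleton graph is 7-regular on 50 vertices, with resistance $0.28$ between adjacent vertices and $0.32$ between other pairs. With $\ell=3$ and $k\ge7$, it gives $(u,b)=(525,400)$ and, by (6), $MV(d_0)\le5.84$. Theorem 1 with $s=10$ gives $MV^*\ge5.27$. This certifies an efficiency of at least $0.90$, against $0.60$ from the earlier bound. □

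## 5. The threshold

**Theorem 3**. *There is a constant $b_0$ such that the following hold for $b\ge b_0$.*

(a) *If $b-1\le u<21b/16$, then $MV^*(u,b,k)\ge6$ for every $k\ge3$, with equality when $k\ge b-1$.*

(b) *If $u=21b/16$ and $k\ge7$, then $MV^*(u,b,k)<6$, and this value tends to $626/105$ as $b\to\infty$. Every design with $MV(d_0)<6$, and so every $MV$-optimal design, has $\Gamma=H^{(3)}$ for a 7-regular multigraph $H$.*

(c) *If $k\ge7$, then $MV^*(u,b,k)<6$ for some $u<21b/16+5$.*

*Moreover, for every $b$, we have $MV^*(u,b,k)\ge6$ whenever $u<21(b-101)/16$.*

Theorem 1 alone would place the threshold ratio at or above $(3+\sqrt5)/4\approx1.3090$, where $\psi=4$. To reach $21/16=1.3125$ we must use the integrality of the degrees. This is done in the next lemma, proved in Appendix 1.

**Lemma 4**. *Suppose $\Gamma$ has a $(Z,0)$-profile with all values at most $1.01$.*

(a) *We have $16u/21\ge b-|Z|$.*

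(b) *If $Z=\emptyset$ and equality holds, then $\Gamma=H^{(3)}$ with $H$ 7-regular.*

(c) *If all values are at most $1$, then $16u/21\ge b-|Z|+u_1/84+16u_2/21$, where $u_r$ counts the edges with exactly $r$ ends in $Z$.*

The following lemma lets us dispense with $Z$, which is what makes the threshold exact.

**Lemma 5**. *Let $\rho\ge21/16$, $0<\delta\le2/105$ and $t=\psi(\rho)/4+\delta$. Consider a sequence of designs with $b\to\infty$, $\limsup u/b\le\rho$, $k>2\rho$ and $MV(d_0)<2+\psi(\rho)+2\delta$.*

(a) *The members without a leaf have $(\emptyset,0)$-profiles with all values at most $t+o(1)$.*

(b) *In the members with a leaf, its neighbour $j$ satisfies $1+1/(k_j-1)\le t+o(1)$.*

*Proof*. Here $MV(d_0)<6$. As $k$ is an integer exceeding $2\rho$, the ratio $w/k$ grows linearly with $b$. Use Lemma 1 with $s=\lfloor\sqrt b\rfloor$. By (5), $\bar R\ge\psi(\rho)/2-o(1)$. Also $R_{ij}\le\psi(\rho)/2+\delta$ on $G$. Hence (2) gives

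$$\|e_i-\mu\|^2\le t+o(1)\quad\text{for all }i\in G, \tag{7}$$

now including the members of $S$.

(a) Apply Lemma 2(b) with $\epsilon=s^{-1/2}$. By (7) and Lemma 3(c), the resulting $(\emptyset,\epsilon)$-profile has all values at most $t+o(1)$, since $\psi(k/2)<\psi(\rho)$. Its gaps eventually exceed $1/5$, by Lemma 3(b). Appendix 2 converts it into an $(\emptyset,0)$-profile, increasing the values by a factor of at most $1/(1-36\epsilon)$.

(b) Let $z$ be the leaf and $c=1/(k_j-1)$. The vector $x=e_z+c(e_z+e_j)$ has $x^TLx\le1+c$ and $x^T(e_z-\mu)\ge1+c-3/s$. Now use (1) and (7). □

*Proof of Theorem 3*. Consider any sequence of designs with $b\to\infty$, $u\le21b/16$ and $MV(d_0)<6$. Lemma 5 applies with $\rho=21/16$, $\delta=2/105$ and $t=106/105<1.01$.

Suppose a member with large $b$ has a leaf $z$, with neighbour $j$. By Lemma 5(b), $k_j-1\ge105$. Apply Lemma 2(a) with $Z=\{z,j\}$ and $\mu=e_j$. For $i\in G\setminus Z$, we have $g_i\le R_{ij}=R_{iz}-1<1$. So all values are at most 1, by Lemma 3(c). Since $u_2\ge1$ and $u_1+2(u_2-1)=k_j-1$, Lemma 4(c) gives

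$$16u/21\ge b-2+105/84+16/21>b,$$

a contradiction.

Thus, for large $b$, there is no leaf. Lemma 5(a) and Lemma 4(a, b) then show that $u=21b/16$ and that $\Gamma=H^{(3)}$ with $H$ 7-regular. Together with Proposition 1(c) and Theorem 2, this proves (a) and (b).

For (c), choose $0\le r\le15$ so that $16$ divides $b+r$. Take the graph $H^{(3)}$ from the proof of Theorem 2 on $b+r$ vertices, and contract the middle edges of $r$ paths. This increases neither the resistances nor the maximum degree, and leaves $b$ vertices and $(21b+5r)/16$ edges.

Finally, suppose $u<21(b-101)/16$ and $MV(d_0)<6$. Then $|G|>101$. Use Lemma 1 with $s=100$, and let $Z$ consist of $S$ and any leaf. By Lemmas 2(a) and 3(c), there is a $(Z,0)$-profile with values at most $1.01$. This contradicts Lemma 4(a). □

**Remark 1**. Some condition on $b$ is needed in (a). The complete graph $K_6$ corresponds to a linked block design, and $K_6^{(3)}$ has $(u,b)=(45,36)$, so that $u<21b/16$. Yet (6) gives $MV(d_0)\le52/9<6$. □

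## 6. Further jumps

The next result shows that, among ratios from $21/16$ onwards, the limit $2+\psi(\rho)$ is attained only on $\mathcal P$. With Theorem 2, it also shows that at each point of $\mathcal P$ other than its accumulation point $3/2$, withholding one duplicate costs a fixed amount.

**Theorem 4**. *Let $\rho\ge21/16$ and $\rho\ne3/2$. There is a $\gamma>0$ such that*

$$\liminf MV^*(u,b,k)\ge2+\psi(\rho)+\gamma$$

*along every sequence with $b\to\infty$ and $k>2\rho$ for which either* (a) *$\rho\in\mathcal P$ and $u<\rho b$, or* (b) *$\rho\notin\mathcal P$ and $u/b\to\rho$.*

We need some facts that also serve in Appendix 1. Given a $(Z,0)$-profile, call a vertex outside $Z$ of degree at least three a *junction*. The edges split into *threads*: paths, possibly closed, whose ends are junctions or lie in $Z$, and whose interior vertices have degree two and lie outside $Z$. If $Z$ is empty, (4) shows that $\Gamma$ is not a cycle, so this splitting exists.

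(T1) At an interior vertex the two shares sum to 1. By (3), all edges of a thread have the same gap $q$. Suppose it has length $\ell$ and end shares $a,a'$, and put $x_i=a+iq$. Then $x_\ell=1-a'$, and its $i$th vertex has value $f(x_i)/q$.

(T2) If an end at a junction has share $a$ and gap $q$, another end there has share at most $(1-a)/2$. By (3), its gap is at most $q(1+a)/(4a)$.

(T3) Given $q_1$, assign to each thread the *budget* $1-\ell q_1=a+a'+\ell(q-q_1)$. The budgets total $u(1-q_1)$ minus the number of interior vertices. So if the threads can pay each junction at least 1 within their budgets, then $u(1-q_1)\ge b-|Z|$. Anything unspent may be added to the right side.

*Proof of Theorem 4*. Put $q_0=1-1/\rho$. Let $\ell=3$ if $\rho<3/2$ and $\ell=1$ otherwise, and put $m=2/(1-\ell q_0)$. Then $m>3$, and $m$ is an integer exactly when $\rho\in\mathcal P$. For small $\eta>0$, let $q_1=q_0$ in case (a) and $q_1=q_0+\eta$ in case (b).

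We claim that an $(\emptyset,0)$-profile with values at most $\psi(\rho)/4+\eta$ forces $u(1-q_1)\ge b$. In proving this, $o(1)$ refers to $\eta\to0$ and is uniform over graphs.

All gaps are at least $q_0-o(1)$, by Lemma 3(b). Call a thread *tight* if its gap is below $q_1$, and put $\theta=(1-q_0)/2$. On a tight thread, $f(x_i)\le f(\theta)+o(1)$ by (T1), and the end shares are at most $1/3+o(1)$ by (T2). Since the $x_i$ pass $1/2$ in steps of $1-2\theta+o(1)$, some step goes from $x_i=\theta+o(1)$ to $1-\theta+o(1)$. If $\rho>3/2$, then $\theta<q_0$, so $i=0$. Otherwise $1/3<\theta<2q_0$, so $i=1$. By symmetry, the thread has length $\ell$ and end shares $1/m+o(1)$.

Let a tight thread pay half its budget to each end. This is $1/m+o(1)$, and exactly $1/m$ in case (a). Let every other thread pay $a+(q-q_1)/2$ to an end of share $a$. A junction with no tight end receives at least 1.

A junction with a tight end has value $g=f(1/m)/q_0+o(1)$. By (3), all its shares are at least $1/m-o(1)$, so its degree is at most $m$.

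If its degree is less than $m$, some share lies between $1/(\lceil m\rceil-1)$ and $1-2/m+o(1)$. The corresponding gap exceeds $q_1$ by a fixed positive amount, which outweighs the $o(1)$ shortfalls at the tight ends.

If its degree is $m$, we are in case (a). When $gq_0\le f(1/m)$, the tight ends have shares below $1/m$, so every end receives at least its share. When $gq_0>f(1/m)$, the other ends have shares above $1/m$, so every end receives at least $1/m$. The claim follows from (T3).

Now take $\delta=\min(\eta/2,1/210)$ in Lemma 5, so that $t<1$. Along any sequence as in that lemma, part (b) eventually excludes leaves, and part (a) with the claim gives $u(1-q_1)\ge b$. This contradicts the hypothesis in either case. So the theorem holds with $\gamma=2\delta$. □

## 7. Concluding remarks

With many blocks, the worst-case variance depends sharply on the exact number of duplicates. It is worth reaching one of the ratios in $\mathcal P$ rather than stopping just short of it.

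Several points remain open. We have not made $b_0$ explicit, although Theorem 1 and the last statement of Theorem 3 hold without it. For general $b$, the threshold is located only to within five. The sizes of the later jumps are unknown, as is the limiting optimum between consecutive points of $\mathcal P$. It would also be useful to find the optimum below the threshold when $k$ is too small to accommodate a star.

## Appendix 1: Proof of Lemma 4

Put $q_0=5/21$, and use (T1)-(T3) with $q_1=q_0$. By Lemma 3(b), every gap exceeds $0.2339$. A thread is *tight* if $q<q_0$.

(A) *Threads with $q\le q_0$.* By (T2), the end shares of such a thread are below $0.35$. Since $f(x_i)\le1.01q_0<f(0.403)$, no $x_i$ lies in $[0.403,0.597]$. The step across this interval starts at a point $x_i$ with

$$0.35<0.597-q_0<x_i<0.403<2q.$$

Hence $i=1$, and by symmetry the length is three. Each end share $a=x_1-q$ lies in $(0.12,0.17)$, so both ends are junctions. Applying (3) to the first edge, we find that the value $g$ at an end satisfies

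$$g\le0.01+q+2a=0.01+2x_1-q<7/12. \tag{A.1}$$

(B) *Payments.* Call a junction *critical* if it has a tight end and its value exceeds $f(1/7)/q_0=18/35$. By (3), a tight end at a noncritical junction has share below $1/7$. The end shares of a tight thread sum to more than its budget $2/7$, so at least one of its ends is critical.

Every end not at a critical junction receives its share. An end with share $a$ at a critical junction receives the following amount, where $a'$ is the share at the other end of its thread.

1. On a tight thread, it receives $1/7$ if the other end is critical, and $2/7-a'$ otherwise.
2. On a thread of length one whose other end is critical or in $Z$, it receives $a+(q-q_0)/2$.
3. On any other thread, it receives $a+(q-q_0)$.

No budget is exceeded, and each noncritical junction receives exactly 1.

(C) *Critical junctions.* By (A.1), the value of a critical junction is $g=f(\alpha)/q_0$, with $1/7<\alpha<1/6$. Its tight ends have $a<\alpha$, and its other ends have $a\ge\alpha$. Thus every end receives at least $1/7$, with equality only on a tight thread having both ends critical. This settles degrees of seven or more.

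Suppose the degree is at most six. We show that the junction receives more than 1. It has at most five tight ends, because its shares sum to 1.

For a tight end, put $\Delta=q_0-q<0.0042$. Its shortfall, namely its share minus its payment, is $3\Delta$ if the other end is noncritical, and $3\Delta+(1/7-a')$ otherwise. In the latter case, if $a'<1/7$, then

$$\tfrac57\big(\tfrac17-a'\big)\le f\big(\tfrac17\big)-f(a')<\tfrac{18}{35}\Delta.$$

So the shortfall is always at most $3.72\Delta$.

First suppose some end is paid by rule 2. The last expression in (3) is concave in each value, and both values lie in $[0,7/12]$. Checking the corners gives $q\ge(\sqrt{85}-7)/6>0.369$. This end therefore has a surplus above $0.065$, which exceeds four shortfalls. If there are five tight ends, note that $f(a)=gq>3/16$ at this end. It then receives more than $1/4+0.065>2/7$, while the others receive at least $5/7$.

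Now suppose all ends that are not tight are paid by rule 3. At a tight end, $g\Delta=(\alpha-a)(1-\alpha-a)$. Since $g>18/35$ and $a>0.12$, this gives $\alpha-a\ge2\Delta/3$. Substituting in (A.1),

$$\tfrac73\Delta\le F(\alpha):=0.01+\tfrac5{21}+2\alpha-\tfrac{21}5\alpha(1-\alpha).$$

The total shortfall is thus at most $5\times3.72\times\frac37F(\alpha)\le8F(\alpha)$.

Each other end has surplus $(a-\alpha)(1-\alpha-a)/g$, and $a\le g<5\alpha$. If one of these ends has $a\ge1-5\alpha$, its surplus is at least $4\alpha(1-6\alpha)/g$. If none has, then all have $1-\alpha-a>4\alpha$, and their differences $a-\alpha$ sum to at least $1-6\alpha$. In either case, the total surplus is at least

$$Q(\alpha):=\frac{4\alpha(1-6\alpha)}{g}=\frac{20(1-6\alpha)}{21(1-\alpha)}.$$

The function $Q-8F$ is concave. At $1/7$ it equals $10/63-8(0.01+1/105)>0$, and at $1/6$ it equals $8(1/84-0.01)>0$. So the surplus exceeds the shortfall, and (T3) proves (a).

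(D) *Equality.* Under the hypotheses of (b), each junction receives exactly 1 and nothing is unspent. By (C), a critical junction then has degree seven, and all its threads are tight and lead to critical junctions. If one exists, connectedness gives the conclusion.

Otherwise no thread is tight and, as nothing is unspent, all gaps equal $q_0$. By (A) and (3), all threads have length three and all shares at a junction $i$ equal $1/k_i<0.17$. The ends of a thread then satisfy $1/k_i+1/k_j=2/7$ with $k_i,k_j\ge6$. This forces $k_i=k_j=7$.

(E) *Threads meeting $Z$.* Assume all values are at most 1. An edge with both ends in $Z$ leaves $16/21$ unspent.

On a thread of length $\ell\ge2$ starting in $Z$, we have $x_2=2q$, so $f(2q)\le q$ and $q\ge1/4$. Such a thread leaves at least $q-q_0\ge1/84$ unspent for each of its ends in $Z$.

An edge from $Z$ to a junction has share $1-q$ at the junction, so (T2) again forces $q\ge1/4$. It leaves $q-q_0$ unspent if the junction is noncritical, and more than $0.065$ otherwise. This proves (c). □

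## Appendix 2: Removing $\epsilon$

Let $g$ be an $(\emptyset,\epsilon)$-profile with all gaps at least $1/5$, and suppose $\eta=36\epsilon<1$. We construct an $(\emptyset,0)$-profile $g^*\le g/(1-\eta)$.

For an edge end $x$ at $i$, with share $a$, gap $q$ and opposite end $\bar x$, put $C_x=q/a\ge1/5$. Let $\chi(C)=C/(1+C)$. By (3), $\chi(C_{\bar x})=a/g_i$ and $C_x=(1-a)/g_i$. Hence

$$C_x=\epsilon+\sum_y\chi(C_{\bar y}),\qquad\frac1{g_i}=C_x+\chi(C_{\bar x}),$$

where $y$ ranges over the other ends at $i$, of which there is at least one. For $C\ge1/5$,

$$\chi((1-\eta)C)=\frac{(1-\eta)\chi(C)}{1-\eta\chi(C)}\ge(1-\eta)\{\chi(C)+\eta\chi(C)^2\}\ge(1-\eta)\{\chi(C)+\epsilon\}.$$

So the iterates of the bounded increasing map $C_x\mapsto\sum_y\chi(C_{\bar y})$, starting from $(1-\eta)C$, increase to a fixed point $C^*$.

Define $1/g_i^*$ as the sum of $\chi(C^*_{\bar x})$ over all ends $x$ at $i$. For each such $x$, it equals $C_x^*+\chi(C^*_{\bar x})\ge(1-\eta)/g_i$.

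On an edge $ij$ with ends $x,\bar x$, put $N=C_x^*+C_{\bar x}^*+C_x^*C_{\bar x}^*$. Then $g_i^*=(1+C_{\bar x}^*)/N$ and $g_j^*=(1+C_x^*)/N$, so $\phi(g_i^*g_j^*)=1/N$. The share of $x$ is therefore $C^*_{\bar x}/N=g_i^*\chi(C_{\bar x}^*)$, and the shares at $i$ sum to 1. □

## References

Bădoiu, M. and Clarkson, K.L. (2008). Optimal core-sets for balls. *Comput. Geom.* 40, 14-22.

Bailey, R.A. and Cameron, P.J. (2013). Using graphs to find the best block designs. In *Topics in Structural Graph Theory*. Cambridge University Press. arXiv:1111.3768.

Bailey, R.A. and Mukerjee, R. (2026). Efficient partially replicated block designs with each replication number one or two. arXiv:2603.22712.

Bollobás, B. (1980). A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. *European J. Combin.* 1, 311-316.

Chan, P.H., Lau, L.C., Schild, A., Wong, S.C. and Zhou, H. (2019). Network design for s-t effective resistance. arXiv:1904.03219.

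Cseke, B. and Heskes, T. (2011). Properties of Bethe free energies and message passing in Gaussian models. *J. Artificial Intelligence Res.* 41, 1-24.

Cullis, B.R., Smith, A.B. and Coombes, N.E. (2006). On the design of early generation variety trials with correlated data. *J. Agric. Biol. Environ. Stat.* 11, 381-393.

Friedman, J. (2008). A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.* 195, no. 910.

Johnson, J.R. and Walters, M. (2022). Optimal resistor networks. arXiv:2206.08095.

Malioutov, D.M., Johnson, J.K. and Willsky, A.S. (2006). Walk-sums and belief propagation in Gaussian graphical models. *J. Mach. Learn. Res.* 7, 2031-2064.
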